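\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,enumitem,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathscr{P}}
\newcommand{\Mart}{\mathscr{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A necessary and sufficient condition for the existence of $q$-Bass martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
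\maketitle

\begin{abstract}
A $q$-Bass martingale joins two marginals by adding noise of law $q$ to an auxiliary variable and applying a monotone map. On the real line we determine exactly when one exists, for all integrable marginals in convex order and every atomless $q$. For $q$ with bounded support, the condition is that a locally finite convex polygonal chain fits between the two integrated quantile functions. The martingale is always unique, and the Bass measure is unique up to translation for all irreducible pairs precisely when the support of $q$ is an interval. The existence criterion also covers $q$ with atoms, if the monotone map may be randomized. Finally, we extend the semidiscrete existence theorem of Acciaio and Marini to every dimension, with uniqueness and with no moment condition on $q$.
\end{abstract}

\section{Introduction}

Bass \cite{Ba83} solved the Skorokhod embedding problem by writing the target law as a monotone image of a Gaussian variable and considering the Brownian martingale that ends at this image. If the Brownian motion is given a suitable random starting point, the initial law of the martingale can be prescribed as well. The resulting Bass martingales describe stretched Brownian motion, which solves the martingale Benamou--Brenier problem \cite{BBHK20,BBST23}. They are also used to calibrate local volatility models \cite{CH21,AMP23}, and they can be computed by the martingale Sinkhorn algorithm \cite{HJLOP}.

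Tschiderer \cite{Ts24} proposed to carry out the same construction with a general reference measure $q$ in place of the Gaussian, and asked for which marginals this is possible. On the real line, Acciaio and Marini gave sufficient conditions, first for finitely supported initial laws \cite{AM26a} and then for general ones \cite{AM26b}. In this article we give a condition that is both necessary and sufficient, and we settle the corresponding uniqueness question.

\paragraph{The $q$-Bass martingale.}
We use a formulation that makes sense for every reference measure and in every dimension. The set of martingale couplings of $\mu$ and $\nu$ is denoted by $\Mart(\mu,\nu)$; further notation is collected at the end of this section.

\begin{definition}[$q$-Bass martingale]\label{def:bass}
Let $\mu,\nu\in\Prob_1(\RR^d)$ and $q\in\Prob(\RR^d)$. A \emph{$q$-Bass representation} from $\mu$ to $\nu$ is a quadruple $(M_0,M_1,X,Z)$ of random vectors such that
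\begin{enumerate}[label=(B\arabic*)]
\item $\pi:=\Law(M_0,M_1)$ belongs to $\Mart(\mu,\nu)$;
\item\label{B2} $X=a(M_0)$ for a Borel map $a$, and $Z\sim q$ is independent of $M_0$;
\item\label{B3} the support of $\Law(X+Z,M_1)$ is cyclically monotone.
\end{enumerate}
We then call $\pi$ a \emph{randomized $q$-Bass martingale} and $\alpha:=\Law(X)$ a \emph{Bass measure}. If in addition $M_1$ is a.s.\ a Borel function of $X+Z$, we call $\pi$ a \emph{$q$-Bass martingale}.
\end{definition}

The parametrization by the map $a$ is used by Marini \cite{Ma26}. The randomized version appears, in terms of subgradients, in the work of Ercan \cite[Section~17]{Er26}. For diffuse $q$ no randomization takes place.

\begin{proposition}\label{prop:consistent}
Let $\mu,\nu\in\Prob_1(\RR^d)$ and $q\in\Prob(\RR^d)$.
\begin{enumerate}[label=(\roman*)]
\item If $d=1$ and $q$ is atomless, every $q$-Bass representation satisfies, with $T=Q_\nu\circ F_{\alpha*q}$,
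\begin{equation}\label{eq:AM}
M_1=T(X+Z),\qquad M_0=(q\star T)(X),\qquad q\star T\text{ is strictly increasing $\alpha$-a.s.}
\end{equation}
Conversely, if $\Law(M_0,M_1)\in\Mart(\mu,\nu)$ and \eqref{eq:AM} holds with independent $X\sim\alpha$ and $Z\sim q$, then $(M_0,M_1,X,Z)$ is a $q$-Bass representation.
\item If $q$ does not charge small sets, every $q$-Bass representation satisfies $M_1=\nabla v(X+Z)$ and $M_0=(q\star\nabla v)(X)$ for a convex function $v:\RR^d\to(-\infty,\infty]$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:aux} for the proof. By (i), Definition~\ref{def:bass} agrees with \cite[Definition~1.1]{AM26a}. Part (ii) gives the relations of \cite[Definition~1.3]{Ts24}, except that, as in \cite{AM26a}, the potential need not be finite away from the support of $\alpha*q$.

\paragraph{Convex order and integrated quantile functions.}
For $\eta\in\Prob_1(\RR)$, let $U_\eta(p):=\int_0^pQ_\eta(u)\,du$. The convex order $\mu\preceq_c\nu$ is equivalent to $U_\mu\geq U_\nu$ on $[0,1]$ with equality at $1$. For such a pair, define the \emph{contact set}
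\[
K:=\{p\in(0,1):U_\mu(p)=U_\nu(p)\}.
\]
The pair is \emph{irreducible} if $K=\emptyset$. Both descriptions can be found in \cite[Proposition~1.8]{AM26a}.

\paragraph{Earlier existence and uniqueness results.}
On the line, \cite[Theorem~1.9]{AM26a} provides a $q$-Bass martingale when $q$ is absolutely continuous, $K=\emptyset$ and $\mu$ is finitely supported. The last hypothesis is removed in \cite[Theorem~1.1]{AM26b}. That theorem also treats absolutely continuous $q$ with compact support under the condition
\begin{equation}\label{eq:AMcond}
K\text{ is finite},\qquad Q_\mu(p)\neq Q_\nu(p)\ \text{ and }\ Q_\mu(p+)\neq Q_\nu(p+)\quad\text{for all }p\in K.
\end{equation}
Uniqueness of the Bass measure up to translation is shown in \cite[Theorem~1.12]{AM26a} and \cite[Theorem~1.2]{AM26b} for irreducible pairs. These results require that $\nu$ and $q$ have positive densities on intervals and satisfy moment and $L^p$ conditions, and that the support of $\mu$ stays away from the endpoints of the support of $\nu$.

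In higher dimension, existence has been approached through the problem
\begin{equation}\label{eq:WT}
\sup_{\pi\in\Mart(\mu,\nu)}\int\mu(dx)\sup_{\chi\in\Pi(\pi_x,q)}\int m\cdot z\,\chi(dm,dz)
\end{equation}
and its dual. For Gaussian $q$, this is done in \cite{BBST23} under second moments and in \cite{HJLOP} under moments of order $p>1$. Marini \cite[Theorem~4.3]{Ma26} allows absolutely continuous, state-dependent references with finite first moment, for compactly supported marginals with $\supp(\mu)$ inside the interior of the convex hull of $\supp(\nu)$. Ercan \cite[Theorems~17.1 and~17.12]{Er26} represents the optimizers by one convex potential for general, possibly atomic, references, and determines from $\supp(q)$ when a finite potential always exists. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP26} show that for $d\geq2$ an irreducible pair can admit two different Gaussian Bass martingales. They also show that, under second moments, this cannot happen if condition \ref{case:a} of Theorem~\ref{thm:Rd} below holds.

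\subsection{Main contributions}

The one-dimensional results are proved in Section~\ref{sec:line}, and the multidimensional one in Section~\ref{sec:Rd}. None of them assumes a moment of $q$, or more than a first moment of the marginals. In particular, \eqref{eq:WT} may be infinite or undefined.

\begin{definition}[Separating chain]
Let $\mu\preceq_c\nu$ in $\Prob_1(\RR)$. A \emph{separating chain} for $(\mu,\nu)$ is a convex function $\varphi:(0,1)\to\RR$ which consists of finitely many affine pieces on each compact subinterval and satisfies $U_\nu\leq\varphi\leq U_\mu$.
\end{definition}

We write $\ell:=\inf\supp(\nu)$ and $r:=\sup\supp(\nu)$, with the convention $\nu(\{\pm\infty\})=0$.

\begin{theorem}[Characterization of existence]\label{thm:exist}
Let $\mu\preceq_c\nu$ in $\Prob_1(\RR)$ and $q\in\Prob(\RR)$, where neither $\nu$ nor $q$ is a Dirac measure. A randomized $q$-Bass martingale from $\mu$ to $\nu$ exists if and only if one of the following holds:
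\begin{enumerate}[label=(\roman*)]
\item\label{e1} $\supp(q)$ is bounded, and $(\mu,\nu)$ has a separating chain;
\item\label{e2} $\supp(q)$ is bounded below but not above, and $K\subseteq(1-\nu(\{r\}),1)$;
\item\label{e3} $\supp(q)$ is bounded above but not below, and $K\subseteq(0,\nu(\{\ell\}))$;
\item\label{e4} $\supp(q)$ is unbounded on both sides, and $K=\emptyset$.
\end{enumerate}
For atomless $q$, this characterizes the existence of a $q$-Bass martingale from $\mu$ to $\nu$.
\end{theorem}

The excluded cases are trivial: if $\nu$ or $q$ is a Dirac measure, every martingale coupling has a representation with $X=0$.

\begin{corollary}\label{cor:exist}
Let $q\in\Prob(\RR)$.
\begin{enumerate}[label=(\roman*)]
\item Every irreducible pair admits a $q$-Bass martingale if and only if $q$ is atomless.
\item If $q$ is atomless with bounded support, and one of $\mu,\nu\in\Prob_1(\RR)$ is finitely supported, then a $q$-Bass martingale exists if and only if $\mu\preceq_c\nu$.
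\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:exist} goes beyond \eqref{eq:AMcond} already for uniform $q$, and it allows infinite contact sets. The following two pairs both have $K=\{1/2\}$ and $Q_\mu(1/2)=Q_\nu(1/2)=0$, so neither satisfies \eqref{eq:AMcond}. For $\mu=\mathrm{Unif}_{[-1,1]}$ and $\nu=\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$, the function $U_\nu$ is a separating chain, and there is a $q$-Bass martingale for every atomless $q$ with bounded support. Now let $\nu=\mathrm{Unif}_{[-1,1]}$, and let $\mu$ be the equal mixture of the symmetric triangular laws on $[-1,0]$ and $[0,1]$. By Lemma~\ref{lem:local} below there is no separating chain, and no $q$ admits a $q$-Bass martingale.
\end{remark}

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $q\in\Prob(\RR)$, and consider pairs $\mu\preceq_c\nu$ in $\Prob_1(\RR)$.
\begin{enumerate}[label=(\roman*)]
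\item If $q$ is atomless, each pair admits at most one $q$-Bass martingale.
\item The Bass measure is unique up to translation for every irreducible pair if and only if $\supp(q)$ is an interval.
\item If $K\neq\emptyset$ and neither $\nu$ nor $q$ is a Dirac measure, then a Bass measure, when it exists, is not unique up to translation.
\end{enumerate}
\end{theorem}

Thus, of the regularity assumptions in the uniqueness theorems of \cite{AM26a,AM26b}, only the connectedness of $\supp(q)$ is needed, and it cannot be dropped.

Following \cite{BBST23}, a pair in $\Prob_1(\RR^d)$ is called irreducible if, whenever $\mu(A)>0$ and $\nu(B)>0$, some $\pi\in\Mart(\mu,\nu)$ charges $A\times B$.

\begin{theorem}[Existence and uniqueness in $\RR^d$]\label{thm:Rd}
Let $(\mu,\nu)$ be an irreducible pair in $\Prob_1(\RR^d)$ such that the closed convex hull $C$ of $\supp(\nu)$ has non-empty interior. Assume that $\mu$ or $\nu$ is finitely supported or, more generally, that one of the following holds:
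\begin{enumerate}[label=(\alph*)]
\item\label{case:a} $\supp(\mu)$ is a compact subset of the interior of $C$;
\item\label{case:b} $C$ is a polytope, and its vertices are atoms of $\nu$.
\end{enumerate}
Then a randomized $q$-Bass martingale from $\mu$ to $\nu$ exists for every $q\in\Prob(\RR^d)$. If $q$ does not charge small sets, it is a $q$-Bass martingale and it is unique. If moreover $\supp(q)=\RR^d$, the Bass measure is unique up to translation.
\end{theorem}

By \cite[Theorem~1.1]{BHP26}, the uniqueness assertion fails for general irreducible pairs. For $d\geq2$ we do not claim a characterization of existence.

\paragraph{Why allow randomization?}
Definition~\ref{def:bass} is useful even if one only cares about absolutely continuous $q$. When $\mu$, $\nu$ and $q$ are all finitely supported, a representation is given by the multipliers of a linear program. Moreover, \ref{B3} survives weak limits without any integrability; this observation underlies McCann's version of Brenier's theorem \cite{Mc95}. Existence is thereby reduced to tightness of the Bass measures. In particular, the proofs do not rely on the existence theorems of \cite{AM26a,AM26b}.

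\paragraph{Notations.}
$\Prob(\RR^d)$ is the set of Borel probability measures on $\RR^d$, and $\Prob_1(\RR^d)$ the subset with finite first moment, equipped with the Wasserstein distance $\mathcal W_1$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. A coupling $\pi$ lies in $\Mart(\mu,\nu)$ if its kernel $\pi_x$ has mean $x$ for $\mu$-a.e.\ $x$. By Strassen's theorem \cite{St65}, such couplings exist exactly when $\mu\preceq_c\nu$. For $\eta\in\Prob(\RR)$, $F_\eta$ is the distribution function, $Q_\eta$ the left-continuous quantile function, and $Q_\eta(p+)$ its right limit. Convolution is denoted by $*$, and $(q\star f)(x):=\int f(x+z)\,q(dz)$. A Borel set is \emph{small} if its Hausdorff dimension is at most $d-1$.

A set $\Gamma\subseteq\RR^d\times\RR^d$ is \emph{cyclically monotone} if $\sum_{i=1}^nm_i\cdot(w_{i+1}-w_i)\leq0$ for all $n$ and all $(w_i,m_i)\in\Gamma$, where $w_{n+1}=w_1$. By Rockafellar's theorem \cite[Theorem~24.8]{Ro70}, this holds if and only if $\Gamma$ lies in the graph of $\partial v$ for a proper lower semicontinuous convex function $v$. We call such a $v$ a \emph{potential} and denote its conjugate by $v^*$. For $d=1$, cyclical monotonicity is the same as monotonicity: $w<w'$ implies $m\leq m'$ for all $(w,m),(w',m')\in\Gamma$.

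\section{The $q$-Bass systems}\label{sec:systems}

The requirement that $X$ be a function of $M_0$ does not pass to weak limits. In this section we relax it and show that nothing is lost. The dimension is arbitrary.

\begin{definition}[$q$-Bass system]
A \emph{$q$-Bass system} from $\mu$ to $\nu$ is a quadruple $(M_0,M_1,X,Z)$ satisfying \ref{B3} such that $M_0\sim\mu$, $M_1\sim\nu$, $\EE[M_1\mid M_0,X]=M_0$, and $Z\sim q$ is independent of $(M_0,X)$. We always write
\[
W:=X+Z,\qquad\Gamma:=\supp\Law(W,M_1).
\]
\end{definition}

Every representation is a system. If $(M_0,M_1,X,Z)$ is a system, $c\in\RR^d$ and $R>0$, then $(M_0,M_1,(X-c)/R,Z/R)$ is a system for the reference measure $\Law(Z/R)$.

Let $\kappa_{x,s}$ be the conditional law of $(Z,M_1)$ given $(M_0,X)=(x,s)$. We call $(x,s)$ \emph{regular} if $\kappa_{x,s}$ has first marginal $q$, has an integrable second marginal with mean $x$, and is concentrated on $\{(z,m):(s+z,m)\in\Gamma\}$. The regular points form a Borel set which contains $(M_0,X)$ a.s. Given regular points $(x,s)$ and $(x',s')$, we can glue their kernels along $q$. This yields random vectors $Z\sim q$, $N$ and $N'$ with
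\begin{equation}\label{eq:glue}
\EE N=x,\qquad\EE N'=x',\qquad(s+Z,N)\in\Gamma,\qquad(s'+Z,N')\in\Gamma\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:select}
In a $q$-Bass system, $(s-s')\cdot(x-x')\geq0$ for all regular points $(x,s)$ and $(x',s')$. Moreover, there is a Borel map $a$ such that $(M_0,M_1,a(M_0),Z)$ is a $q$-Bass representation.
\end{lemma}

\begin{proof}
Let $v$ be a potential for $\Gamma$. In \eqref{eq:glue} we have a.s.
\[
v(s'+Z)-v(s+Z)-N\cdot(s'-s)\geq0,\qquad v(s+Z)-v(s'+Z)-N'\cdot(s-s')\geq0.
\]
The left-hand sides add up to $(s-s')\cdot(N-N')$, which has mean $(s-s')\cdot(x-x')$. This proves the first claim. If $x=x'$, both left-hand sides vanish a.s., and so $N\in\partial v(s'+Z)$ a.s.

By measurable selection, there is a Borel map $a$ such that $(x,a(x))$ is regular for $\mu$-a.e.\ $x$. Taking $(x',s')=(x,a(x))$ above gives $M_1\in\partial v(a(M_0)+Z)$ a.s. Since the graph of $\partial v$ is closed, \ref{B3} follows.
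\end{proof}

\begin{proposition}[The fully discrete case]\label{prop:LP}
If $\mu\preceq_c\nu$ and $\mu,\nu,q$ are finitely supported, there is a $q$-Bass representation from $\mu$ to $\nu$.
\end{proposition}

\begin{proof}
Maximize $\int z\cdot m\,\chi(dx,dz,dm)$ over the polytope $\Pi(\mu\otimes q,\nu)$, subject to the constraints $\sum_{z,m}(m-x)\chi(x,z,m)=0$ for $x\in\supp(\mu)$. This linear program is feasible by Strassen's theorem. Let $\chi^*$ be a solution. By linear programming duality, there are multipliers $a(x)\in\RR^d$ such that $\chi^*$ maximizes $\int[z\cdot m+a(x)\cdot(m-x)]\,d\chi$ over the whole polytope. As $\int a(x)\cdot x\,d\chi$ is constant there, $\chi^*$ maximizes $\int(a(x)+z)\cdot m\,d\chi$.

The set $\{(a(x)+z,m):\chi^*(x,z,m)>0\}$ is therefore cyclically monotone, since moving a small mass along a violating cycle would increase the last integral. Take $(M_0,Z,M_1)\sim\chi^*$ and $X=a(M_0)$.
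\end{proof}

We say that $(M_0^k,M_1^k,X^k,Z^k)_k$ is an \emph{approximating sequence} for $(\mu,\nu,q)$ if its terms are $q_k$-Bass systems from $\mu_k$ to $\nu_k$, where $\mu_k\to\mu$ and $\nu_k\to\nu$ in $\mathcal W_1$, and $q_k\to q$ weakly. Then $(M_0^k)$ and $(M_1^k)$ are uniformly integrable and $(Z^k)$ is tight. By Propositions~\ref{prop:LP} and~\ref{prop:approx}, approximating sequences exist whenever $\mu\preceq_c\nu$.

\begin{proposition}[Closedness]\label{prop:closed}
If $(X^k)$ is tight along an approximating sequence, then a subsequence converges in law to a $q$-Bass system from $\mu$ to $\nu$. In particular, a $q$-Bass representation from $\mu$ to $\nu$ exists.
\end{proposition}

\begin{proof}
A subsequence converges by Prokhorov's theorem. The limit has the required marginals and independence. For bounded continuous $g$, the identity $\EE[(M_1^k-M_0^k)g(M_0^k,X^k)]=0$ passes to the limit by uniform integrability. Every point in the support of a weak limit is a limit of points of the approximating supports, so \ref{B3} is preserved too. The last assertion follows from Lemma~\ref{lem:select}.
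\end{proof}

\section{Existence and uniqueness on the real line}\label{sec:line}

In this section $d=1$ and $\mu\preceq_c\nu$. Changing the sign of all four variables of a system gives a system for the reflected measures, and turns a contact point $p$ into $1-p$. We refer to this as \emph{symmetry}.

We begin with irreducible pairs. As in the proof of \cite[Theorem~3.4]{AM26b}, the point is that an escape of mass in the Bass measures would create a contact point.

\begin{proposition}\label{prop:tight}
Let $K=\emptyset$ and $q\in\Prob(\RR)$. Along any approximating sequence for which $0$ is a median of each $X^k$, the sequence $(X^k)$ is tight. Consequently, there is a $q$-Bass representation from $\mu$ to $\nu$.
\end{proposition}

\begin{proof}
Suppose that $(X^k)$ is not tight. By symmetry, and along a subsequence, $\PP(X^k>n_k^2)\geq\varepsilon$ for some $\varepsilon>0$ and integers $n_k\to\infty$. Divide $(0,n_k^2]$ into $n_k$ intervals of length $n_k$. One of them, say $(t_k,t_k+n_k]$, contains $X^k$ with probability at most $1/n_k$. Set
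\[
A_k:=\{X^k\leq t_k\},\qquad B_k:=\{W^k\leq t_k+n_k/2\}.
\]
Then $\PP(A_k\triangle B_k)\leq1/n_k+\PP(|Z^k|\geq n_k/2)\to0$. We may also assume that $\PP(A_k)\to p\in[1/2,1-\varepsilon]$. By monotonicity, the values of $M_1^k$ on $B_k$ do not exceed its values on the complement. Lemma~\ref{lem:HL}, the martingale property and uniform integrability give
\[
U_{\mu_k}(\PP(A_k))\leq\EE[M_0^k;A_k]=\EE[M_1^k;A_k]=\EE[M_1^k;B_k]+o(1)=U_{\nu_k}(\PP(B_k))+o(1).
\]
Integrated quantile functions converge uniformly under $\mathcal W_1$-convergence. Hence $U_\mu(p)\leq U_\nu(p)$, which contradicts $K=\emptyset$. Existence now follows from Proposition~\ref{prop:closed}, after translating each $X^k$ by a median.
\end{proof}

The existence of a separating chain is a local property of the contact points.

\begin{lemma}\label{lem:local}
The pair $(\mu,\nu)$ has a separating chain if and only if, for every $p\in K$, there is $\varepsilon>0$ such that
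\begin{equation}\label{eq:local}
Q_\mu(p)\leq Q_\nu(p-\varepsilon)\qquad\text{and}\qquad Q_\nu(p+\varepsilon)\leq Q_\mu(p+).
\end{equation}
\end{lemma}

This is proved in Appendix~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:exist}}

\paragraph{Idea of the proof.}
A contact point divides the mass into two parts which no martingale coupling can mix. In a representation, the values of $X$ on the lower part lie to the left of those on the upper part, so they are bounded above. We show that this bound forces \eqref{eq:local}. Conversely, \eqref{eq:local} yields a locally finite decomposition into blocks whose Bass measures are bounded towards each neighbour. If the noise is bounded, the blocks can be placed side by side, as is done for finitely many components in \cite{AM26b}. Noise that is unbounded above carries mass from the lower part to the top of $\supp(\nu)$, which is compatible with a contact point only if $\nu$ has a large enough atom there.

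\begin{proposition}[Necessity]\label{prop:nec}
Suppose that $q$ is not a Dirac measure and that a $q$-Bass representation from $\mu$ to $\nu$ exists. Then every $p\in K$ satisfies \eqref{eq:local} for some $\varepsilon>0$. Moreover, $\nu(\{r\})>1-p$ if $\supp(q)$ is unbounded above, and $\nu(\{\ell\})>p$ if $\supp(q)$ is unbounded below.
\end{proposition}

\begin{proof}
By symmetry, it suffices to prove the first inequality in \eqref{eq:local} and the claim about $r$. Let $V$ be uniform on $(0,1)$ and independent of the representation, and put $\Theta:=F_\mu(M_0-)+V\mu(\{M_0\})$. Then $\Theta$ is uniform and independent of $Z$, $M_0=Q_\mu(\Theta)$, and $\EE[M_1\mid\Theta]=M_0$.

Let $A:=\{\Theta\leq p\}$ and $y:=Q_\nu(p)$. Since $\EE[M_1;A]=U_\mu(p)=U_\nu(p)$, Lemma~\ref{lem:HL} gives
\begin{equation}\label{eq:split}
M_1\leq y\ \text{ a.s.\ on }A,\qquad M_1\geq y\ \text{ a.s.\ on }A^c.
\end{equation}
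In particular $Q_\mu(p)\leq y$. If $\PP(A\cap\{M_1=y\})>0$, then $\PP(M_1<y)<p$. In this case $Q_\nu(p-\varepsilon)=y\geq Q_\mu(p)$ for small $\varepsilon$, as required.

Assume instead that $M_1<y$ a.s.\ on $A$. By Lemma~\ref{lem:select}, the map $a$ is non-decreasing on a set of full $\mu$-measure. Since $p<1$, the essential supremum $b$ of $X$ on $A$ is finite. As $q$ is not a Dirac measure, there are $z_0\in\RR$ and $\delta>0$ with $\theta:=\PP(Z<z_0)>0$ and $\PP(Z>z_0+\delta)>0$. The event $A\cap\{X>b-\delta\}\cap\{Z>z_0+\delta\}$ has positive probability, so $\Gamma$ contains a point $(w,m)$ with $w>b+z_0$ and $m<y$. On $A\cap\{Z<z_0\}$ we have $W<w$, and thus $M_1\leq m$. Therefore
\[
M_0=\EE[M_1\mid\Theta]\leq\theta m+(1-\theta)y\qquad\text{a.s.\ on }A.
\]
It follows that $Q_\mu(p)<y$, and the left-continuity of $Q_\nu$ gives the first inequality in \eqref{eq:local}.

Finally, let $\supp(q)$ be unbounded above. By \eqref{eq:split}, $\Gamma$ contains points $(w,m)$ with $m\geq y$. For any such point, the event $A\cap\{W>w\}$ has positive probability, and on it $y\geq M_1\geq m$ a.s. Hence $m=y$. This shows that $r=y$ and that $\PP(A\cap\{M_1=r\})>0$. Since also $M_1=r$ a.s.\ on $A^c$, we obtain $\nu(\{r\})>1-p$.
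\end{proof}

For an interval $J\subseteq(0,1)$, let $\mu_J$ and $\nu_J$ be the images of the uniform law on $J$ under $Q_\mu$ and $Q_\nu$. If $J$ is a connected component of $(0,1)\setminus K$, then $(\mu_J,\nu_J)$ is irreducible, because $U_{\mu_J}-U_{\nu_J}$ is a rescaled copy of $(U_\mu-U_\nu)|_J$.

\begin{proposition}[Sufficiency]\label{prop:suff}
In the setting of Theorem~\ref{thm:exist}, each of the conditions \ref{e1}--\ref{e4} implies that there is a $q$-Bass representation from $\mu$ to $\nu$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:tight} we may assume $K\neq\emptyset$. By symmetry, only \ref{e1} and \ref{e2} need to be considered. In Steps 1--3 we assume \ref{e1}, so that \eqref{eq:local} holds at every contact point.

\medskip\noindent\emph{Step 1: the blocks.}
Let $D:=U_\mu-U_\nu\geq0$, and let $S$ be the set of $p\in K$ such that $Q_\mu$ is not constant on any neighbourhood of $p$. For $p\in K$ and $u\in(p-\varepsilon,p)$, condition \eqref{eq:local} gives
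\[
Q_\mu(u)\leq Q_\mu(p)\leq Q_\nu(p-\varepsilon)\leq Q_\nu(u).
\]
If $(p-\varepsilon,p)$ contains a point $p'\in K$, then $\int_{p'}^p(Q_\nu-Q_\mu)=0$, and these inequalities force $Q_\mu$ to be constant on $(p',p)$. Whether or not such a $p'$ exists, $S$ does not accumulate at $p$ from the left. The same holds on the right. Since $K$ is closed in $(0,1)$, the set $S$ has no accumulation point in $(0,1)$. The components of $(0,1)\setminus S$ can thus be listed in increasing order as $(J_j)$, where $j$ runs through an interval of $\mathbb Z$.

If $p\in J_j\cap K$, then $Q_\mu$ is constant near $p$. Near $p$, the function $D$ is therefore concave and non-negative with $D(p)=0$, so it vanishes. Hence $J_j\cap K$ is open and closed in $J_j$. Either $J_j\cap K=\emptyset$ and $(\mu_{J_j},\nu_{J_j})$ is irreducible, or $J_j\subseteq K$ and $\mu_{J_j}=\nu_{J_j}$ is a Dirac measure. In both cases there is a representation $(M_0^j,M_1^j,X^j,Z^j)$ from $\mu_{J_j}$ to $\nu_{J_j}$, with $X^j=a_j(M_0^j)$. In the second case we take $X^j=0$.

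\medskip\noindent\emph{Step 2: bounds towards the neighbours.}
Suppose that $J_j$ has right endpoint $p<1$. By \eqref{eq:local}, $\nu_{J_j}$ charges $[Q_\mu(p),\infty)$, so $\Gamma_j$ contains a point $(w,m)$ with $m\geq Q_\mu(p)$. On the $\sigma(M_0^j)$-measurable event $\{X^j>w-\min\supp(q)\}$ we have $M_1^j\geq m$, and hence $M_0^j\geq Q_\mu(p)$. But $M_0^j\leq Q_\mu(p)$ a.s. On this event, $X^j$ therefore equals the constant $a_j(Q_\mu(p))$. Thus $X^j$, and with it $W^j$, is bounded above. By symmetry, $W^j$ is bounded below if the left endpoint of $J_j$ is positive.

\medskip\noindent\emph{Step 3: gluing.}
Starting from one block and proceeding in both directions, add constants to the $X^j$ so that $\operatorname{ess\,sup}W^j<\operatorname{ess\,inf}W^{j+1}$ for all consecutive indices. Step 2 makes this possible. The supports of the $\nu_{J_j}$ are ordered in the same way, so $\bigcup_j\Gamma_j$ and its closure are monotone.

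By the definition of $S$, we have $Q_\mu(u)<Q_\mu(u')$ for $u\in J_j$, $u'\in J_{j'}$ and $j<j'$. The measures $\mu_{J_j}$ are therefore carried by disjoint intervals, and the maps $a_j$ combine into one Borel map. The mixture of the laws of the block representations, with the lengths $|J_j|$ as weights, is a representation from $\mu$ to $\nu$.

\medskip\noindent\emph{Step 4: condition \ref{e2}.}
As $\nu$ is not a Dirac measure, $1-\nu(\{r\})>0$. Hence $p:=\min K$ exists, and $p>1-\nu(\{r\})$. From $Q_\mu\leq r$ and $\int_p^1Q_\mu=\int_p^1Q_\nu=(1-p)r$ we get $Q_\mu=r$ on $(p,1)$. On the other hand, $Q_\mu(u)<r$ for $u<p$, since otherwise $\int_u^1Q_\mu\geq\int_u^1Q_\nu$ and $u\in K$.

Take a representation for the irreducible pair $(\mu_J,\nu_J)$ with $J=(0,p)$. As $\nu_J(\{r\})>0$, its support $\Gamma$ contains a point $(w,r)$. On the block $(p,1)$, set $M_0=M_1=r$ and $X=w-\min\supp(q)$. This adds to $\Gamma$ only points $(w',r)$ with $w'\geq w$, which preserves monotonicity. The mixture of the two blocks is the required representation; it satisfies \ref{B2} because $\mu_J(\{r\})=0$.
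\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Sufficiency is Proposition~\ref{prop:suff}. Necessity follows from Proposition~\ref{prop:nec} and Lemma~\ref{lem:local}. For \ref{e4}, note that $\nu(\{r\})>1-p$ and $\nu(\{\ell\})>p$ cannot both hold when $\ell<r$. The last assertion follows from Proposition~\ref{prop:consistent}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exist}]
(i) For atomless $q$, apply Propositions~\ref{prop:tight} and~\ref{prop:consistent}(i). If $q$ has an atom, take $\mu=\delta_0$ and $\nu=\mathrm{Unif}_{[-1,1]}$. Then $X$ is constant, so no function of $X+Z$ has law $\nu$.

(ii) Convex order is clearly necessary. If it holds, one of $U_\mu$ and $U_\nu$ is a separating chain, and Theorem~\ref{thm:exist} applies unless $\nu$ is a Dirac measure, which is a trivial case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

We may assume $\ell<r$. Two representations from $\mu$ to $\nu$ can be glued along $\Law(M_0,Z)=\mu\otimes q$. We therefore write them as $(M_0,M_1,X,Z)$ and $(M_0,M_1',X',Z)$ on one probability space, with $X=a(M_0)$ and $X'=a'(M_0)$.

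For $y\in(\ell,r)$, put $t(y):=\sup\{w:(w,m)\in\Gamma,\ m\leq y\}$. By monotonicity of $\Gamma$, this is a finite non-decreasing function of $y$, and a.s.
\begin{equation}\label{eq:threshold}
M_1>y\ \Longrightarrow\ W\geq t(y),\qquad M_1\leq y\ \Longrightarrow\ W\leq t(y).
\end{equation}
Define $t'(y)$ in the same way from $(W',M_1')$, and let $I_y:=\one_{\{M_1>y\}}-\one_{\{M_1'>y\}}$. The next lemma compares the two representations level by level. A bounded test function takes the place of any integrability of $X$, $X'$ and $Z$.

\begin{lemma}\label{lem:compare}
For Lebesgue-a.e.\ $y\in(\ell,r)$, we have $W=t(y)$ and $W'=t'(y)$ a.s.\ on $\{I_y\neq0\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:threshold}, both $(W-t(y))I_y$ and $(t'(y)-W')I_y$ are non-negative. Their sum is $(\Delta-s(y))I_y$, where $\Delta:=X-X'$ and $s:=t-t'$. Consequently
\[
H_y:=\bigl(\arctan\Delta-\arctan s(y)\bigr)I_y\geq0.
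\]
Since $M_1$ and $M_1'$ have the same law, $\EE I_y=0$, and so $\EE H_y=\EE[I_y\arctan\Delta]$. Moreover, $\int_\ell^rI_y\,dy=M_1-M_1'$, and $\int_\ell^r|I_y|\,dy=|M_1-M_1'|$ is integrable. Fubini's theorem gives
\[
\int_\ell^r\EE H_y\,dy=\EE\bigl[(M_1-M_1')\arctan\Delta\bigr]=0,
\]
because $\Delta$ is a function of $M_0$ and $\EE[M_1-M_1'\mid M_0]=0$. Thus, for a.e.\ $y$, we have $(\Delta-s(y))I_y=0$ a.s., and both of its non-negative summands vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\emph{Proof of (i).} The law of $W$ is atomless. By Lemma~\ref{lem:compare}, $\EE|M_1-M_1'|=\int_\ell^r\PP(I_y\neq0)\,dy=0$.

\medskip\noindent\emph{Proof of (ii), sufficiency.}
Let $K=\emptyset$, let $\supp(q)$ be an interval, and put $\pi:=\Law(M_0,M_1)$. Fix a countable dense set $E\subseteq(\ell,r)$ of levels at which the conclusion of Lemma~\ref{lem:compare} holds. For $y\in E$, the implications \eqref{eq:threshold} remain true if $(W,t)$ is replaced by $(W',t')$ while $M_1$ is kept. Conditioning on $M_0$, we find a set $G$ of full $\mu$-measure such that, for $x\in G$ and $y\in E$,
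\begin{equation}\label{eq:quantile}
\PP\bigl(Z<t(y)-a(x)\bigr)\leq F_{\pi_x}(y)\leq\PP\bigl(Z\leq t(y)-a(x)\bigr),
\end{equation}
and the same holds with $(t',a')$ in place of $(t,a)$. We may assume that $\pi_x$ has mean $x$ and is carried by $\supp(\nu)$ for $x\in G$. We may also assume $G\subseteq(\ell,r)$, since an atom of $\mu$ at $\ell$ or $r$ would produce contact points near $0$ or $1$.

Let $O_x$ be the interior of the convex hull of $\supp(\pi_x)$. For $y\in E\cap O_x$, we have $F_{\pi_x}(y)\in(0,1)$. As $\supp(q)$ is an interval, $q$ has only one quantile at this level. Hence \eqref{eq:quantile} gives
\begin{equation}\label{eq:locconst}
t(y)-t'(y)=a(x)-a'(x)\qquad\text{for }x\in G,\ y\in E\cap O_x.
\end{equation}
The intervals $O_x$, $x\in G$, cover $(\ell,r)$. Indeed, if $y\in(\ell,r)$ lay in none of them, we would have $M_1\leq y$ on $A:=\{M_0<y\}$ and $M_1\geq y$ on $A^c$. Then $p:=\PP(A)\in(0,1)$, and Lemma~\ref{lem:HL} would give $U_\mu(p)=\EE[M_0;A]=\EE[M_1;A]=U_\nu(p)$. Since $(\ell,r)$ is connected, \eqref{eq:locconst} shows that $t-t'$ equals a constant $c$ on $E$, and that $a(x)-a'(x)=c$ whenever $O_x\neq\emptyset$.

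It remains to consider $x\in G$ with $\pi_x=\delta_x$. Choose $\bar x\in G$ with $x\in O_{\bar x}$. For $y\in E\cap O_{\bar x}$ with $y<x$, \eqref{eq:quantile} yields
\[
\PP\bigl(Z<t(y)-a(x)\bigr)=0<\PP\bigl(Z\leq t(y)-a(\bar x)\bigr),
\]
so $a(\bar x)\leq a(x)$. A level $y>x$ gives the opposite inequality. Thus $a(x)=a(\bar x)$, and likewise $a'(x)=a'(\bar x)$. We conclude that $a-a'=c$ on $G$.

\medskip\noindent\emph{Proof of (ii), necessity.}
If $\supp(q)$ is not an interval, then $F_q$ equals a constant $\theta\in(0,1)$ on some interval $[b,c]$ with $b<c$. Let $x_1:=1-\theta$, choose $x_2\in(0,1)\setminus\{x_1\}$, and let $M_0\sim\mu:=\frac13\delta_{x_1}+\frac23\delta_{x_2}$. With $\Theta$ uniform and independent of $M_0$, set
\[
Z:=Q_q(\Theta),\qquad M_1:=\one_{\{\Theta>1-M_0\}},\qquad\nu:=\Law(M_1).
\]
Then $(M_0,M_1)$ is a martingale. The pair $(\mu,\nu)$ is irreducible, since $0<Q_\mu<1$ and $Q_\nu$ only takes the values $0$ and $1$. For $s\in[b,c]$, put $a(x_1):=-s$ and $a(x_2):=-Q_q(1-x_2)$. Then $W\geq0$ on $\{M_1=1\}$ and $W\leq0$ on $\{M_1=0\}$, so \ref{B3} holds. The Bass measures obtained from different values of $s$ are not translates of each other.

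\medskip\noindent\emph{Proof of (iii).}
If a Bass measure exists, Theorem~\ref{thm:exist} shows that the construction of Proposition~\ref{prop:suff} applies. It has at least two blocks, because $K\neq\emptyset$ and $\nu$ is not a Dirac measure. Let $p$ be a common endpoint of two blocks. Adding $c>0$ to $X$ on all blocks to the right of $p$ preserves \ref{B3}. Since $Q_\alpha=a\circ Q_\mu$ a.e.\ by Lemma~\ref{lem:select}, this changes $Q_\alpha$ by the non-constant function $c\one_{(p,1)}$.
\end{proof}

\begin{remark}[Stability]
Let $K=\emptyset$ and let $q$ be atomless. Along any approximating sequence, $\Law(M_0^k,M_1^k)$ converges weakly to the $q$-Bass martingale. Indeed, by Propositions~\ref{prop:tight} and~\ref{prop:closed} and Lemma~\ref{lem:select}, every limit point has a $q$-Bass representation, and Theorem~\ref{thm:unique}(i) identifies it. This applies in particular to the solutions of the linear programs in Proposition~\ref{prop:LP}. Stability of the Bass measure under stronger assumptions is proved in \cite[Theorem~1.3]{AM26b}.
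\end{remark}

\section{Existence and uniqueness in higher dimension}\label{sec:Rd}

Throughout this section, $(\mu,\nu)$ is irreducible and $C$ has non-empty interior. If $H$ is a supporting hyperplane of $C$, no martingale coupling charges $H\times H^c$, while $\nu(H^c)>0$. Hence $\mu(H)=0$. It follows that a finitely supported $\mu$ satisfies \ref{case:a}, and that $\mu(\partial C)=0$ under \ref{case:b}. A finitely supported $\nu$ clearly satisfies \ref{case:b}.

We also note that, under \ref{case:b}, every potential $v$ of a system from $\mu$ to $\nu$ has $v^*\in L^1(\nu)$. Indeed, $v^*$ is finite $\nu$-a.e., hence at the vertices of $C$. It is therefore bounded above on $C$, and it has an affine minorant.

To prove tightness we rescale the Bass measures, so that the noise disappears in the limit. The first lemma describes the possible limits. It is a form of the known fact that, for irreducible pairs, only affine functions among the integrable convex ones have zero Jensen gap; see the proof of \cite[Lemma~2.7]{BHP26}, which follows Carlier, Malamut and Sylvestre.

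\begin{lemma}\label{lem:rigid}
Let $(M_0,M_1,Y,0)$ be a $\delta_0$-Bass system from $\mu$ to $\nu$. If $Y$ is bounded or \ref{case:b} holds, then $Y$ is a.s.\ constant.
\end{lemma}

\begin{proof}
Let $v$ be a potential. If $Y$ is bounded, the inequality $v^*(M_1)\leq v^*(m_0)+Y\cdot(M_1-m_0)$, with $m_0$ in the domain of $v^*$, shows that $v^*\in L^1(\nu)$ in this case too. The function $g(y,m):=v(y)+v^*(m)-y\cdot m$ is non-negative and lower semicontinuous, and $g(Y,M_1)=0$ a.s.

Given $\pi\in\Mart(\mu,\nu)$, let $N$ have conditional law $\pi_{M_0}$ given $(M_0,M_1,Y)$. Then
\[
g(Y,N)=v^*(N)-v^*(M_1)-Y\cdot(N-M_1),\qquad\EE[N-M_1\mid M_0,Y]=0.
\]
Hence $\EE[g(Y,N);|Y|\leq n]=\EE[v^*(N)-v^*(M_1);|Y|\leq n]\to0$ as $n\to\infty$, and so $g(Y,N)=0$ a.s.

Suppose that $g>0$ at a point of $\supp\Law(Y)\times\supp(\nu)$. Then $g>0$ on an open neighbourhood $O\times B$ of this point. The set $A:=\{x:\PP(Y\in O\mid M_0=x)>0\}$ has positive $\mu$-measure, so we can choose $\pi$ with $\pi(A\times B)>0$. For this choice $\PP(Y\in O,N\in B)>0$, a contradiction. Thus, for $y,y'\in\supp\Law(Y)$, we have $(y-y')\cdot m=v(y)-v(y')$ for all $m\in\supp(\nu)$. As $C$ has non-empty interior, $y=y'$.
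\end{proof}

The second lemma prevents a small amount of mass from escaping faster than the rest.

\begin{lemma}\label{lem:sup}
Assume \ref{case:a}, and let $L$ be the convex hull of $\supp(\mu)$. Consider an approximating sequence with $\mu_k(L)=1$. If $R_k\to\infty$ and $X^k/R_k\to0$ in probability, then $|X^k|\leq R_k$ a.s.\ for all large $k$. In particular, every Bass measure for $(\mu,\nu,q)$ has bounded support.
\end{lemma}

\begin{proof}
Suppose that the first claim fails. Along a subsequence, the $k$-th system has a regular point $(x_k,s_k)$ with $x_k\in L$ and $|s_k|>R_k$. By the de la Vall\'ee Poussin criterion, there are a superlinear function $\Phi\geq0$ and $c>0$ with $\EE\Phi(|M_1^k|)\leq c$ for all $k$. By Markov's inequality, $\EE[\Phi(|M_1^k|)\mid M_0^k,X^k]\leq2c$ with probability at least $1/2$. We can therefore choose regular points $(x_k',s_k')$ at which this bound holds and such that $s_k'/R_k\to0$. Let $(Z^k,N_k,N_k')$ be as in \eqref{eq:glue}. The sequence $(N_k')$ is uniformly integrable.

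Put $e_k:=(s_k-s_k')/|s_k-s_k'|$. We may assume that $e_k\to e$ and $x_k\to x\in L$. Fix $m\in\supp(\nu)$. The laws of $(W^k/R_k,M_1^k)$ converge weakly to $\delta_0\otimes\nu$, so there are $(w_k,m_k)\in\Gamma_k$ with $w_k/R_k\to0$ and $m_k\to m$. Cyclical monotonicity for the three points $(s_k+Z^k,N_k)$, $(s_k'+Z^k,N_k')$, $(w_k,m_k)$ gives
\[
e_k\cdot N_k\geq e_k\cdot m_k+\rho_k,\qquad\rho_k:=\frac{(m_k-N_k')\cdot(s_k'+Z^k-w_k)}{|s_k-s_k'|},
\]
and $\rho_k\to0$ in probability. Monotonicity for the first two points gives $e_k\cdot N_k\geq-|N_k'|$. For each $\delta>0$, it follows that
\[
e_k\cdot x_k=\EE[e_k\cdot N_k]\geq(e_k\cdot m_k-\delta)\,\PP(\rho_k\geq-\delta)-\EE\bigl[|N_k'|;\rho_k<-\delta\bigr]\longrightarrow e\cdot m-\delta.
\]
Thus $e\cdot x\geq e\cdot m$ for all $m\in\supp(\nu)$. This is impossible, because $L$ lies in the interior of $C$.

For the last assertion, apply the first to a constant sequence with $R_k=k$.
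\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Rd}]
Take the approximating sequence given by Propositions~\ref{prop:approx} and~\ref{prop:LP}. In case \ref{case:b}, let the finite set $V$ of Proposition~\ref{prop:approx} be the set of vertices of $C$. By Proposition~\ref{prop:closed}, existence follows once suitable translates of the $X^k$ are shown to be tight.

\medskip\noindent\emph{Step 1: existence under \ref{case:a}.}
Translate so that $\EE X^k=0$, and set $R_k:=\frac12\|X^k\|_\infty<\infty$. Suppose that $R_k\to\infty$ along a subsequence. By Proposition~\ref{prop:closed}, a further subsequence of $(M_0^k,M_1^k,X^k/R_k,Z^k/R_k)$ converges in law to a $\delta_0$-Bass system $(M_0,M_1,Y,0)$, with $|Y|\leq2$ and $\EE Y=0$. By Lemma~\ref{lem:rigid}, $Y=0$. Lemma~\ref{lem:sup} then gives $\|X^k\|_\infty\leq R_k$ for large $k$, a contradiction. So the $X^k$ are uniformly bounded.

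\medskip\noindent\emph{Step 2: existence under \ref{case:b}.}
Let $m_1,\dots,m_n$ be the vertices of $C$, and let $\Lambda:=\diam(C)$. Choose points $(w_i^k,m_i)$ in the finite set $\Gamma_k$ so that $R_k:=\max_{i,j}|w_i^k-w_j^k|$ is as small as possible, and translate so that $w_1^k=0$. From $(W^k-w_i^k)\cdot(M_1^k-m_i)\geq0$ we obtain
\[
X^k\cdot(m_i-M_1^k)\leq\Lambda\min\{|X^k|,\,R_k+|Z^k|\},\qquad i=1,\dots,n.
\]
Take conditional expectations given $M_0^k$, and use that $\dist(x,\partial C)\leq\max_ie\cdot(m_i-x)$ for $x\in C$ and every unit vector $e$. For $t>0$, we get on the event $\{|X^k|\geq t(1+R_k)\}$ that
\[
\dist(M_0^k,\partial C)\leq\omega(t):=\Lambda\sup_j\int\min\Bigl\{1,\frac{1+|z|}{t}\Bigr\}\,q_j(dz).
\]
Therefore
\[
\limsup_{k\to\infty}\PP\bigl(|X^k|\geq t(1+R_k)\bigr)\leq\mu\bigl(\{x:\dist(x,\partial C)\leq\omega(t)\}\bigr).
\]
As $t\to\infty$, we have $\omega(t)\to0$ by tightness of $(q_j)$, and the right-hand side tends to $\mu(\partial C)=0$. Thus $(X^k/(1+R_k))$ is tight.

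Suppose that $R_k\to\infty$ along a subsequence. By Proposition~\ref{prop:closed} and Lemma~\ref{lem:rigid}, along a further subsequence $W^k/(1+R_k)$ converges in probability to a constant $y$. Since $\PP(M_1^k=m_i)\geq\nu(\{m_i\})>0$, there are points $(\widetilde w_i^k,m_i)\in\Gamma_k$ with $\widetilde w_i^k/(1+R_k)\to y$ for every $i$. Then $\max_{i,j}|\widetilde w_i^k-\widetilde w_j^k|=o(R_k)$, which contradicts the minimality of $R_k$. So $(R_k)$ is bounded and $(X^k)$ is tight.

\medskip\noindent\emph{Step 3: uniqueness of the martingale.}
From now on $q$ does not charge small sets. Glue two representations along $(M_0,Z)$, and let $v$ and $\widetilde v$ be potentials for $(W,M_1)$ and $(W',M_1')$. By the proof of Proposition~\ref{prop:consistent}(ii), $\partial v(W)=\{M_1\}$ and $\partial\widetilde v(W')=\{M_1'\}$ a.s. Both conjugates are finite $\nu$-a.e., and
\[
D:=v^*(M_1')-v^*(M_1)-W\cdot(M_1'-M_1),\qquad D':=\widetilde v^*(M_1)-\widetilde v^*(M_1')-W'\cdot(M_1-M_1')
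\]
are non-negative. With $h:=v^*-\widetilde v^*$ and $\Delta:=X-X'$, the noise cancels in the sum:
\[
D+D'=h(M_1')-h(M_1)+\Delta\cdot(M_1-M_1').
\]
Under \ref{case:b}, we have $h\in L^1(\nu)$, and so $\EE[D+D';|\Delta|\leq n]=\EE[h(M_1')-h(M_1);|\Delta|\leq n]\to0$.

Under \ref{case:a}, $\Delta$ is bounded by Lemma~\ref{lem:sup}. Hence $\Delta\cdot(M_1-M_1')$ is integrable with mean zero, and $H:=h(M_1')-h(M_1)$ has an integrable negative part. Let $h_n$ be the truncation of $h$ to $[-n,n]$. The variables $h_n(M_1')-h_n(M_1)$ have mean zero and are bounded below by $-H^-$, so Fatou's lemma gives $\EE H\leq0$. (Equality in law is exploited similarly in the proof of \cite[Theorem~2.3]{Ma26}.)

In both cases $D=0$ a.s. This means that $M_1'\in\partial v(W)$, and therefore $M_1'=M_1$ a.s.

\medskip\noindent\emph{Step 4: uniqueness of the Bass measure.}
Let also $\supp(q)=\RR^d$. The domains of $v$ and $\widetilde v$ are convex and dense, so both functions are finite. By Step 3, for $\mu$-a.e.\ $x$ we have $\nabla v(a(x)+z)=\nabla\widetilde v(a'(x)+z)$ for a dense set of $z$. The gradient of a convex function is continuous on its set of differentiability, so the equality holds for Lebesgue-a.e.\ $z$. Hence $v(\cdot+a(x)-a'(x))-\widetilde v$ is constant.

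If $a-a'$ were not $\mu$-a.e.\ constant, there would be $c\neq0$ and $\beta\in\RR$ with $v(\cdot+c)-v=\beta$. By convexity, each function $t\mapsto v(w+tc)$ would be affine with slope $\beta$. Then $c\cdot M_1=\beta$ a.s., which is impossible because $C$ has non-empty interior.
\end{proof}

\appendix
\section{Postponed proofs and auxiliary results}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:consistent}]
(i) For all $w$ and $m$, monotonicity of $\Gamma$ implies that one of the events $\{W\leq w,M_1>m\}$ and $\{W>w,M_1\leq m\}$ is null. Hence $\PP(W\leq w,M_1\leq m)=\min\{F_{\alpha*q}(w),F_\nu(m)\}$. Since $\alpha*q$ is atomless, $(W,T(W))$ has the same distribution function, and so $M_1=T(W)$ a.s. By \ref{B2}, $M_0=\EE[T(X+Z)\mid M_0]=(q\star T)(X)$. The map $q\star T$ is non-decreasing where it is defined. It is injective on the set $\{s:a((q\star T)(s))=s\}$, which has full $\alpha$-measure. This proves \eqref{eq:AM}.

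Conversely, the strict monotonicity in \eqref{eq:AM} makes $X$ a Borel function of $M_0$. The variable $M_0$ is a function of $X$, so it is independent of $Z$. Finally, \ref{B3} holds because $T$ is non-decreasing.

(ii) Let $v$ be a potential. The points of its domain at which $v$ is not differentiable, including those on the boundary of the domain, form a small set; see \cite{Mc95}. Translates of small sets are small, so $\alpha*q$ does not charge this set. Thus $\partial v(W)=\{\nabla v(W)\}=\{M_1\}$ a.s., and the formula for $M_0$ follows as in (i).
\end{proof}

We have used the following classical rearrangement inequality and its equality case.

\begin{lemma}\label{lem:HL}
Let $N\sim\eta\in\Prob_1(\RR)$, and let $A$ be an event of probability $p\in(0,1)$. Then $\EE[N;A]\geq U_\eta(p)$. Equality holds if and only if there is $c\in\RR$ such that $N\leq c$ a.s.\ on $A$ and $N\geq c$ a.s.\ on $A^c$. In that case one can take $c=Q_\eta(p)$.
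\end{lemma}

\begin{proof}
For $c\in[Q_\eta(p),Q_\eta(p+)]$ we have $U_\eta(p)-cp=-\EE(N-c)^-$, and hence
\[
\EE[N;A]-U_\eta(p)=\EE[(N-c)^+;A]+\EE[(N-c)^-;A^c].
\]
Any $c$ as in the statement satisfies $\PP(N<c)\leq p\leq\PP(N\leq c)$, so it lies in this interval. All the claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\varphi$ be a separating chain and $p\in K$. Then $\varphi(p)=U_\mu(p)=U_\nu(p)$, and $\varphi$ has a constant slope $s$ on some interval $(p-\delta,p)$. Hence
\[
\int_u^pQ_\mu\leq s(p-u)\leq\int_u^pQ_\nu,\qquad u\in(p-\delta,p).
\]
Dividing by $p-u$ and letting $u\uparrow p$ gives $Q_\mu(p)\leq s\leq Q_\nu(p)$. If $s<Q_\nu(p)$, the first inequality in \eqref{eq:local} follows from left-continuity. If $s=Q_\nu(p)$, then $Q_\nu\leq s$ on $(p-\delta,p)$, and the display forces $Q_\nu=s$ there. The inequality holds in this case too. The second inequality follows by symmetry.

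Conversely, assume \eqref{eq:local}. For $p\in(0,1)$, define
\[
\tau_p(u):=U_\mu(p)+\max\bigl\{Q_\mu(p)(u-p),\ Q_\mu(p+)(u-p)\bigr\}\leq U_\mu(u).
\]
On a neighbourhood of $p$ we have $\tau_p\geq U_\nu$. This follows from continuity if $p\notin K$, and from integrating \eqref{eq:local} if $p\in K$. Write $(0,1)$ as a locally finite union of compact intervals, and cover each interval by finitely many of these neighbourhoods, with centres in that interval. The set $P$ of all centres is locally finite in $(0,1)$ and accumulates at $0$ and $1$.

The function $\varphi:=\sup_{p\in P}\tau_p$ is convex, and $U_\nu\leq\varphi\leq U_\mu$. By convexity of $U_\mu$, the map $p\mapsto\tau_p(u)$ is non-decreasing for $p\leq u$ and non-increasing for $p\geq u$. Thus $\varphi=\max\{\tau_p,\tau_{p'}\}$ between consecutive points $p<p'$ of $P$, and $\varphi$ is a separating chain.
\end{proof}

\section{Approximation results}

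\begin{proposition}[Discretization of the data]\label{prop:approx}
Let $\mu\preceq_c\nu$ in $\Prob_1(\RR^d)$, let $q\in\Prob(\RR^d)$, and let $V\subseteq\RR^d$ be finite. There are finitely supported probability measures $\mu_k\preceq_c\nu_k$ and $q_k$ such that
\begin{enumerate}[label=(\roman*)]
\item $\mu_k\to\mu$ and $\nu_k\to\nu$ in $\mathcal W_1$, and $q_k\to q$ weakly;
\item $\mu_k$ and $\nu_k$ are carried by the closed convex hulls of $\supp(\mu)$ and $\supp(\nu)$, respectively;
\item $\nu_k(\{m\})\geq\nu(\{m\})$ for all $m\in V$.
\end{enumerate}
\end{proposition}

\begin{proof}
Finitely supported measures are weakly dense, which gives $q_k$. Let $(M_0,M_1)$ have a law in $\Mart(\mu,\nu)$. Take a refining sequence of finite Borel partitions of $\RR^d$ which generates the Borel $\sigma$-field and in which each point of $V$ is a cell. Let $\mathcal F_k$ be generated by the cell of the $k$-th partition containing $M_0$, and $\mathcal G_k$ by the cells containing $M_0$ and $M_1$. Define $\mu_k$ and $\nu_k$ as the laws of
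\[
\EE[M_0\mid\mathcal F_k]=\EE[M_1\mid\mathcal F_k]\qquad\text{and}\qquad\EE[M_1\mid\mathcal G_k].
\]
They are in convex order because $\mathcal F_k\subseteq\mathcal G_k$. The martingale convergence theorem gives (i). Conditional expectations respect closed convex sets, which gives (ii). Finally, $\EE[M_1\mid\mathcal G_k]=m$ a.s.\ on $\{M_1=m\}$ for $m\in V$, which gives (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM26a} B.~Acciaio and A.~Marini. Existence of $q$-Bass martingales in the semidiscrete setting. arXiv:2607.15872, 2026.

\bibitem{AM26b} B.~Acciaio and A.~Marini. Fixed points for the $q$-Bass martingale: existence, stability, and convergence. arXiv:2609.07351, 2026.

\bibitem{AMP23} B.~Acciaio, A.~Marini and G.~Pammer. Calibration of the Bass local volatility model. arXiv:2311.14567, 2023.

\bibitem{BBHK20} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48 (2020), 2258--2289.

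\bibitem{BBST23} J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer and B.~Tschiderer. Existence of Bass martingales and the martingale Benamou--Brenier problem in $\RR^d$. arXiv:2306.11019, 2023.

\bibitem{Ba83} R.~F.~Bass. Skorokhod imbedding via stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math. 986, Springer, 1983, 221--224.

\bibitem{BHP26} M.~Beiglb\"ock, M.~Hasenbichler and G.~Pammer. Bass martingales need not stretch. arXiv:2611.06758, 2026.

\bibitem{CH21} A.~Conze and P.~Henry-Labord\`ere. Bass construction with multi-marginals: lightspeed computation in a new local volatility model. SSRN preprint, 2021.

\bibitem{Er26} E.~Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

\bibitem{HJLOP} M.~Hasenbichler, B.~Joseph, G.~Loeper, J.~Ob\l\'oj and G.~Pammer. The martingale Sinkhorn algorithm. arXiv:2310.13797.

\bibitem{Ma26} A.~Marini. $q_x$-Bass martingales: optimality, existence and convergence. arXiv:2610.20920, 2026.

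\bibitem{Mc95} R.~J.~McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80 (1995), 309--323.

\bibitem{Ro70} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{St65} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965), 423--439.

\bibitem{Ts24} B.~Tschiderer. $q$-Bass martingales. arXiv:2402.05669, 2024.

\end{thebibliography}

\end{document}
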